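\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\cO}{\mathcal O}
\newcommand{\OL}{\mathcal O_\Lambda}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title{Damped Newton Method Is Not Polynomial on Linear Inequalities:\\
Lower Bounds for All Stepsizes in $[0,1]$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Newton method applied to the sum of squared violations of a system of linear inequalities. We construct consistent systems with $m$ inequalities, and starting points, for which \emph{every} sequence of stepsizes in $[0,1]$ needs $2^{\Omega(\sqrt m)}$ iterations to reduce the objective by more than ten percent. The stepsizes may be adaptive, random, or chosen with knowledge of the solution, and they need not give descent. These systems have exponentially long coefficients. A second choice of parameters gives systems of encoding length $\sigma$ that need $\sigma^{\Omega(\log\sigma)}$ iterations. Hence no stepsize schedule or linesearch with values in $[0,1]$ makes the method polynomial. The iteration bounds persist under a sufficiently fine smoothing of the objective, and they hold for the damped Newton-min method on symmetric positive definite linear complementarity problems.
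\end{abstract}

\section{Introduction}

The Newton method is the standard tool for problems that are too ill-conditioned for first-order methods. It is unaffected by affine changes of variables, and it minimizes a strongly convex quadratic in one step. Far from a solution the full step may fail, and the usual remedy is to shorten it:
\begin{equation}\label{eq:newton}
x^{k+1}=x^k-\alpha_k[\nabla^2 f(x^k)]^{-1}\nabla f(x^k),\qquad \alpha_k\in[0,1].
\end{equation}

The global guarantees depend on the choice of $\alpha_k$. Nesterov and Nemirovski \cite{NN} gave a schedule for self-concordant functions. Hanzely et al.\ \cite{AICN} obtained the rate $\cO(k^{-2})$ under a stronger assumption. Hanzely, Abdukhakimov and Tak\'a\v{c} \cite{HAT} reached rates up to $\cO(k^{-3})$ under H\"older conditions in local norms, using schedules, backtracking and linesearches. They were motivated by the question of how far better stepsizes can take the method. One of their benchmarks is \emph{polytope feasibility},
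\[
\min_x\ \sum_l(\langle a_l,x\rangle-b_l)_+^p,
\]
on which their linesearches need only a few iterations.

The rates above contain smoothness constants, which can be exponentially large in the input length. They therefore do not decide whether the method is efficient on this benchmark. The case $p=2$ is classical. Suitable linesearches terminate finitely \cite{Han,BW,Man02}, and the method is used for linear programming and support vector machines \cite{Man04,KD}. Since each iteration solves one linear system, we ask:
\begin{quote}
\emph{Is there any choice of stepsizes in $[0,1]$ under which the Newton method solves linear inequalities in polynomially many iterations?}
\end{quote}
We show that for $p=2$ there is none. On our instances a good sequence of stepsizes does not exist, so no amount of work spent on the linesearch can find one.

\subsection{Notation}

We write $t_+=\max\{t,0\}$ and consider
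\begin{equation}\label{eq:f}
f(x)=Q(x)+\frac12\sum_{r\in\cR}w_r\,r(x)_+^2,\qquad Q(x)=\frac12\|\mathbf Cx-\mathbf c\|^2 .
\end{equation}
Here $\mathbf C$ is square and nonsingular, $\cR$ is a finite family of affine functions called \emph{rows}, and each weight $w_r$ is the square of a positive rational. The associated system is $\mathbf Cx=\mathbf c$, $r(x)\le0$ for $r\in\cR$. Weights can be absorbed into the rows, and an equation is a pair of inequalities. Thus $2f$ is a polytope feasibility objective with $p=2$.

In \eqref{eq:newton} the Hessian is $\mathbf C^\top\mathbf C+\sum_r w_r\theta_r\nabla r\nabla r^\top$, with $\theta_r=1$ if $r(x^k)>0$ and $\theta_r=0$ if $r(x^k)<0$. If $r(x^k)=0$, we allow any $\theta_r\in[0,1]$. We put $\beta_k=1-\alpha_k$.

\subsection{Stepsizes as a form of averaging}

For $\theta\in[0,1]^\cR$ define the model, its minimizer and the multipliers,
\[
q_\theta(x)=Q(x)+\frac12\sum_r w_r\theta_r r(x)^2,\qquad
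P(\theta)=\arg\min q_\theta,\qquad Y_r(\theta)=\theta_r\,r(P(\theta)).
\]
We call $(P(\theta),Y(\theta))$ a \emph{Newton pair}. Step \eqref{eq:newton} averages $x^k$ with some $P(\theta)$. We average the multipliers in the same way.

\begin{definition}\label{def:run}
A \emph{run with tolerance $\zeta\ge0$} starts at a Newton pair $(x^0,y^0)$ and satisfies
\[
(x^{k+1},y^{k+1})=\beta_k\,(x^k,y^k)+\alpha_k\,\bigl(P(\theta^k),Y(\theta^k)\bigr),\qquad\alpha_k\in[0,1],
\]
where $\theta^k\in[0,1]^\cR$, $\theta_r^k=1$ if $r(x^k)>\zeta$, and $\theta^k_r=0$ if $r(x^k)<-\zeta$. The \emph{defect} of a row is
\[
\kappa_r^k=r(x^k)_+-y_r^k+k\zeta .
\]
\end{definition}

Method \eqref{eq:newton}, started at some $P(\theta)$, gives a run for every $\zeta\ge0$. The next lemma holds whatever the stepsizes are.

\begin{lemma}\label{le:avg}
In every run, for every row $r$:
\begin{enumerate}
\item[(a)] $\theta_r^k\,r(x^{k+1})-y_r^{k+1}=\beta_k\bigl(\theta_r^k\,r(x^k)-y_r^k\bigr)$;
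\item[(b)] $\kappa_r^k\ge0$ and $\kappa_r^{k+1}\ge\beta_k\kappa_r^k$;
\item[(c)] if $r(x^k)>\zeta$, then $r(x^{k+1})\ge-\kappa_r^{k+1}$.
\end{enumerate}
\end{lemma}

\section{Contributions}

All results concern stepsizes in $[0,1]$ and a starting point that is part of the instance. All proofs are in the appendix.

\begin{itemize}
\item \textbf{One instance for all stepsizes.}
We construct a consistent system on which every stepsize sequence is slow (Theorem~\ref{th:main}). This covers unit steps, Armijo backtracking from $1$, and every schedule or linesearch restricted to $[0,1]$. The methods \textsf{RN}, \textsf{UN}, \textsf{GRLS} and \textsf{GN}, as defined in \cite{HAT}, use such stepsizes.

\item \textbf{Neither strongly nor weakly polynomial.}
The number of iterations can be $2^{\Omega(\sqrt m)}$ for $m$ inequalities. On a second family it is $\sigma^{\Omega(\log\sigma)}$ for encoding length $\sigma$ (Corollary~\ref{co:size}).

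\item \textbf{A variable that waits for a subproblem.}
We give inequalities that keep a variable near zero until a prescribed subsystem has been solved (Lemmas~\ref{le:settled} and~\ref{le:release}). The argument does not track the iterates, and the device can be nested with only quadratic growth in the number of rows.

\item \textbf{Smooth objectives and complementarity problems.}
The bound extends to smoothed objectives that satisfy the assumptions of \cite{HAT} (Corollary~\ref{co:smooth}), and to the damped Newton-min method (Corollary~\ref{co:lcp}).
\end{itemize}

\subsection{Most relevant literature}

The negative results that we know for these methods concern particular stepsize rules (Table~\ref{tab}). Unit steps can cycle \cite{BG,ABH}. The globalization of Harker and Pang \cite{HP} can need a linear number of iterations \cite{DFG}. Exact path following can pass through exponentially many pieces \cite{GJM,MY}, but this does not prevent a finite step from skipping them. The smooth counterexamples in \cite{Mas,JT} are also built for specified linesearches. For gradient descent, lower bounds that cover all predetermined schedules were proved recently \cite{MC,JH}. There the hard function may depend on the schedule. Ours is fixed before the stepsizes are chosen.

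\begin{table}[ht]
\centering
\caption{Negative results for Newton-type methods on piecewise quadratic problems and piecewise linear equations with $m$ rows.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Stepsizes & Worst case & Reference\\
\midrule
$\alpha_k=1$ & cycling & \cite{BG,ABH}\\
Harker--Pang rule & at least $m$ iterations & \cite{DFG}\\
Any sequence in $[0,1]$ & $2^{\Omega(\sqrt m)}$ iterations & Corollary~\ref{co:size}(a)\\
Any sequence in $[0,1]$ & $\sigma^{\Omega(\log\sigma)}$ iterations, encoding length $\sigma$ & Corollary~\ref{co:size}(b)\\
\bottomrule
\end{tabular}
\end{table}

The closest results in spirit show that whole families of interior-point methods are not strongly polynomial \cite{ABGJ,AGV}. They also use doubly exponential coefficients. They rely on the iterates staying near a central path, whereas we impose no neighborhood. The simplex method has no analogue of Corollary~\ref{co:size}(a), because a monotone path of quasi-polynomial length always exists \cite{Kalai}.

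Two of our ingredients have known antecedents. Composing piecewise linear zigzags to obtain exponentially many oscillations is standard \cite{KM,Tel}. Delaying a valuable move while cheaper ones are made is the idea behind the lower bounds for strategy and policy iteration \cite{Fri,Fea}. What we add is a delay that no stepsize in $[0,1]$ can circumvent.

\section{The hard system}

\begin{theorem}\label{th:main}
For all integers $B\ge2$ and $L\ge1$ there are a rational objective \eqref{eq:f} and a rational point $x^0$ with the following properties.
\begin{enumerate}
\item[(a)] There are $\cO(BL^2)$ variables and $\cO(B^2L^2)$ rows. The encoding length, including $x^0$, is at most $(B2^L)^{\cO(1)}$.
\item[(b)] The system has exactly one solution, and $f(x^0)>0=\min f$.
\item[(c)] For every choice of $\alpha_0,\alpha_1,\ldots\in[0,1]$, the iterates \eqref{eq:newton} satisfy
\[
f(x^k)\ge0.9\,f(x^0)\qquad\text{for all }k\le B^L .
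\]
\end{enumerate}
\end{theorem}

After a translation we may take $x^0=0$. The choices $B=2$ and $B=2^L$ give the following.

\begin{corollary}\label{co:size}
The least number of iterations, over all stepsize sequences in $[0,1]$, that \eqref{eq:newton} needs to halve $f$ is
\begin{enumerate}
\item[(a)] $2^{\Omega(\sqrt m)}$ on a family of consistent systems with $m$ inequalities;
\item[(b)] $\sigma^{\Omega(\log\sigma)}$ on a family of consistent systems of encoding length $\sigma$.
\end{enumerate}
\end{corollary}

\subsection{The counter}

Put $N=B^L$, $n=4BL$ and $H=2B+2$. The main variables $u_0,\dots,u_n$ are called \emph{latches}, and $u_0$ is the \emph{master}. The other latches form $L$ levels. Level $j$ consists of \emph{gates} $g_{j,1},\dots,g_{j,2B}$ and \emph{helpers} $h_{j,1},\dots,h_{j,2B}$. We list them as $u_1,\dots,u_n$ by decreasing level, and within a level in the order just written.

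Each latch has an affine \emph{target} $\ell_i$ and a \emph{tier} $\tau(i)$:
\[
\begin{array}{c|ccc}
\text{latch} & u_0 & g_{j,t} & h_{j,t}\\\hline
\text{target} & 1 & g_{j,t-1}-1 & g_{j,t}-1\\
\text{tier} & L+1 & j & j-1
\end{array}
\]
The inputs $g_{j,0}$ are abbreviations:
\begin{equation}\label{eq:input}
g_{L,0}=H,\qquad g_{j-1,0}=H\sum_{t=1}^{2B}(-1)^{t-1}(g_{j,t}-h_{j,t}).
\end{equation}
For $i\ge1$, the target $\ell_i$ depends only on $u_1,\dots,u_{i-1}$.

The intended value of latch $i$ is $(\ell_i)_+$. If the helpers have their intended values, then $g_{j,t}-h_{j,t}=\min\{g_{j,t},1\}$. So, as the gates of level $j$ rise one after another, the input of level $j-1$ goes from $0$ to $H$ a total of $B$ times. We must force the lower levels to respond each time.

\subsection{Walls, guards and sensors}

Set
\begin{gather*}
A=(n+1)H,\qquad E_i=A^{-(2n+10)i},\qquad M=2A^n,\qquad\Lambda=A^{n^2},\\
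\eps_0=\Lambda^{-c},\qquad\eps_{j+1}=\eps_j^{50},\qquad\zeta=\eps_{L+2},\qquad\delta_i=\eps_{\tau(i)} .
\end{gather*}
The absolute values of the coefficients of any $\ell_i$, including its constant term, sum to at most $A$.

We write $\OL(a)$ for a quantity of absolute value at most $\Lambda^{c'}a$, where $c'$ is an absolute constant that does not depend on $c$. In particular $N$, $M$, $1/E_i$ and the number of rows are $\OL(1)$. The proofs contain finitely many such estimates. We fix the absolute integer $c$ so large that, in each of them, $\OL(\eps_j^{a+1})$ is at most $A^{-7}\eps_j^{a}$ in absolute value.

For every latch $i\ge1$ and every $j$ with $\tau(i)<j\le L+1$ we add two variables $z_{ij}$ and $z'_{ij}$, called \emph{sensors}. The vector $x$ consists of all latches and sensors, and
\begin{equation}\label{eq:Q}
Q(x)=\frac12\sum_{i=0}^nE_i(u_i-\ell_i)^2+\frac12\sum_{i,j}\eps_j^6\bigl(\delta_i^{-44}z_{ij}^2+\delta_i^{-20}(z'_{ij})^2\bigr).
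\end{equation}
Let $\Sigma_j=\{(i,1),(i,2),(i,3):\tau(i)<j\}$. For these indices, the \emph{readings} of tier $j$ are
\[
\hat v^{\,j}_{i,1}=-z_{ij},\qquad
\hat v^{\,j}_{i,2}=-u_i-\sum_{\tau(i)<j'<j}\eps_{j'}^6z_{ij'}-z_{ij},\qquad
\hat v^{\,j}_{i,3}=-\delta_i^{12}z'_{ij}.
\]
Latch $i$ owns one \emph{wall} $r_i$, and one \emph{guard} $r_{i,s}$ for each $s\in\Sigma_{\tau(i)}$:
\begin{align}
r_i&=-u_i-\sum_{j>\tau(i)}\eps_j^6z_{ij}-Mu_0,&&\text{weight }\delta_i^{-44},\label{eq:wall}\\
r_{i,s}&=\delta_i^{19}\bigl(\hat v^{\,\tau(i)}_s-\delta_i^2\bigr)-u_i-\sum_{j>\tau(i)}\eps_j^6z'_{ij}-Mu_0,&&\text{weight }\delta_i^{-20}.\label{eq:guard}
\end{align}
For the master the sums are empty and the term $-Mu_0$ is omitted. These are all the rows. The starting pair $(x^0,y^0)$ is the Newton pair with $\theta=1$ on the walls and $\theta=0$ on the guards.

The sensors let a row read the multipliers of other rows. Write $y_i$ and $y_{i,s}$ for the multipliers of the wall and the guards of latch $i$. Define the \emph{signals}
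\[
v_{i,1}=-y_i,\qquad v_{i,2}=r_i-y_i,\qquad v_{i,3}=-\delta_i^{12}\sum_sy_{i,s},
\]
and put
\[
V_j=\max_{s\in\Sigma_j}v_s\quad(1\le j\le L+1),\qquad
F_i=\delta_i^{-44}y_i+\delta_i^{-20}\sum_sy_{i,s}.
\]
A Newton pair is \emph{admissible} if $\theta_r=1$ for some row of the master. Convex combinations of such pairs are also called admissible.

\begin{lemma}\label{le:est}
At every admissible pair, for every latch $i$ and with $\delta=\delta_i$:
\begin{enumerate}
\item[(a)] $r_i=-u_i+\OL(\delta^{22})$, \ $y_i=\OL(\delta^{22})$, \ and $y_{i,s}=\OL(\delta^{10})$;
\item[(b)] $r_{i,s}=r_i+\delta^{19}(v_s-\delta^2)+\OL(\delta^{22})$;
\item[(c)] $u_i$, $F_i$ and all signals are $\OL(1)$, and $|F_i/E_i-(u_i-\ell_i)|\le A^{-6}$ if $i\ge1$.
\end{enumerate}
\end{lemma}

\section{Lower bound for all stepsizes}

Fix any run with tolerance $\zeta$ that starts at $(x^0,y^0)$.

\begin{definition}
Latch $i$ is \emph{down} if $|u_i|\le\delta_i^{21}$. It is \emph{held} if $r_i>\zeta$, or if $r_{i,s}>\delta_i^{21}$ for some $s$.
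\end{definition}

Let $T$ be the first time $k<N$ at which the master is not held, and let $T=N$ if there is no such time. A held latch has a row with $\theta_r^k=1$. Hence the Newton pairs used before time $T$ are admissible, and so are the iterates up to time $T$. \emph{All times in the following four lemmas lie in $[0,T]$.}

\subsection{One-step estimates}

A latch that is held by a guard moves together with that guard's signal. It could escape by following a signal that stays large. The next lemma rules this out, because some nearly largest signal always contracts.

\begin{lemma}\label{le:contract}
Let $1\le j\le L+1$.
\begin{enumerate}
\item[(a)] If $\tau(i)<j$ and some guard of latch $i$ has $r_{i,s}\ge-\zeta$, then $V_j\ge\delta_i^{21}/2$.
\item[(b)] For every $k<T$ there is $s\in\Sigma_j$ with $v_s(k)\ge V_j(k)-\zeta$ and $v_s(k+1)\le\beta_kV_j(k)$.
\end{enumerate}
\end{lemma}

Small signals certify that the lower tiers have their intended values.

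\begin{lemma}\label{le:settled}
Let $1\le j\le L+1$ and $V_j\le\eps_{j-1}^{45}$. Then every latch with $\tau(i)<j$ satisfies $|u_i-(\ell_i)_+|\le3A^{-6}$. If also $\ell_i\le-1/2$, then it is down.
\end{lemma}

A latch cannot be released before this certificate is available.

\begin{lemma}\label{le:release}
\leavevmode
\begin{enumerate}
\item[(a)] A latch with $u_i\ge1/2$ is not held. A latch $i\ge1$ that is not held satisfies $-A^{-6}\le u_i\le\ell_i+2A^{-6}$.
\item[(b)] Let latch $i$ have tier $j\ge1$. Suppose it is down at time $k_1$ and held at all times in $[k_1,k)$, where $k\ge k_1$. Then $|u_i(k)|\le A^{-6}$. If it is not held at time $k$, then $V_j(k)\le\eps_{j-1}^{45}$.
\end{enumerate}
\end{lemma}

\subsection{Counting the iterations}

\begin{lemma}\label{le:count}
Suppose that all gates of level $j$ are down at time $k_1$, and that $g_{j,2B}\ge1$ at a time $k_2\ge k_1$. Then $k_2-k_1\ge B^j$.
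\end{lemma}

\begin{proposition}\label{pr:master}
Every run with tolerance $\zeta$ from $(x^0,y^0)$ satisfies $|u_0(k)|\le A^{-6}$ for all $k\le N$.
\end{proposition}

The term $\frac12(u_0-1)^2$ accounts for almost all of $f(x^0)$, so Theorem~\ref{th:main} follows.

\section{Smooth objectives and complementarity problems}

The lower bound does not depend on the jumps of the Hessian. Let $\varphi_\rho$ be the convolution of $\frac12t_+^2$ with a smooth even probability density supported on $[-\rho,\rho]$, and let
\[
f_\rho(x)=Q(x)+\sum_rw_r\,\varphi_\rho(r(x)).
\]

\begin{corollary}\label{co:smooth}
Take the system and starting point of Theorem~\ref{th:main}. For all sufficiently small $\rho>0$, method \eqref{eq:newton} applied to $f_\rho$ with any stepsizes in $[0,1]$ satisfies
\[
f_\rho(x^k)-\min f_\rho\ge0.9\,\bigl(f_\rho(x^0)-\min f_\rho\bigr)\qquad\text{for all }k\le B^L .
\]
\end{corollary}

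The function $f_\rho$ is strongly convex, and each of its derivatives of order at least two is bounded. It therefore satisfies the H\"older and Hessian-change assumptions of \cite{HAT}. There is no conflict with their rates, since the constants of $f_\rho$ are very large.

Next consider the linear complementarity problem $0\le y\perp\mathbf My+\mathbf q\ge0$. The \emph{Newton-min} point $y^+$ of $y$ has $y_l^+=0$ where $y_l<(\mathbf My+\mathbf q)_l$, and $(\mathbf My^++\mathbf q)_l=0$ where $y_l>(\mathbf My+\mathbf q)_l$. Either equation may be used at a tie. The damped method moves to $y+\alpha_k(y^+-y)$.

\begin{corollary}\label{co:lcp}
For all $B\ge2$ and $L\ge1$ there are rational $\mathbf M,\mathbf q,y^0$ of encoding length at most $(B2^L)^{\cO(1)}$, with $\mathbf M$ symmetric positive definite of order $\cO(B^2L^2)$, such that the damped Newton-min method started at $y^0$ does not reach the solution within $B^L$ iterations for any stepsizes in $[0,1]$.
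\end{corollary}

\begin{remark}
The proofs use $0\le\alpha_k\le1$ in Lemma~\ref{le:avg} and in forming convex combinations. They do not cover negative stepsizes or stepsizes above one. In particular, they do not cover the linesearches over $[0,\infty)$ in \cite{SS} and in the experiments of \cite{HAT}. We also do not treat powers $p>2$. Finally, we do not know whether a bound for all stepsizes can be exponential in a power of the encoding length.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{ABGJ} X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig. Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J. Appl. Algebra Geom.}, 2018.

\bibitem{AGV} X. Allamigeon, S. Gaubert, N. Vandame. No self-concordant barrier interior point method is strongly polynomial. \emph{STOC}, 2022.

\bibitem{ABH} N. F. Armijo, Y. Bello-Cruz, G. Haeser. On the convergence of iterative schemes for solving a piecewise linear system of equations. arXiv:2206.06945, 2022.

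\bibitem{BG} I. Ben Gharbia, J. C. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. \emph{Math. Program.}, 2012.

\bibitem{BW} R. Bramley, B. Winnicka. Solving linear inequalities in a least squares sense. \emph{SIAM J. Sci. Comput.}, 1996.

\bibitem{DFG} J.-P. Dussault, M. Frappier, J. C. Gilbert. A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem. \emph{EURO J. Comput. Optim.}, 2019.

\bibitem{Fea} J. Fearnley. Exponential lower bounds for policy iteration. \emph{ICALP}, 2010.

\bibitem{Fri} O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. \emph{LICS}, 2009.

\bibitem{GJM} B. G\"artner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. \emph{J. Comput. Geom.}, 2012.

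\bibitem{Han} S.-P. Han. Least-squares solution of linear inequalities. Technical report, Mathematics Research Center, University of Wisconsin--Madison, 1980.

\bibitem{HAT} S. Hanzely, F. Abdukhakimov, M. Tak\'a\v{c}. Newton method revisited: global convergence rates up to $\cO(k^{-3})$ for stepsize schedules and linesearch procedures. arXiv:2405.18926, 2024.

\bibitem{AICN} S. Hanzely, D. Kamzolov, D. Pasechnyuk, A. Gasnikov, P. Richt\'arik, M. Tak\'a\v{c}. A damped Newton method achieves global $\cO(1/k^2)$ and local quadratic convergence rate. \emph{NeurIPS}, 2022.

\bibitem{HP} P. T. Harker, J.-S. Pang. A damped-Newton method for the linear complementarity problem. \emph{Lectures in Applied Mathematics} 26, AMS, 1990.

\bibitem{JT} F. Jarre, Ph. L. Toint. Simple examples for the failure of Newton's method with line search for strictly convex minimization. \emph{Math. Program.}, 2016.

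\bibitem{JH} Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

\bibitem{Kalai} G. Kalai. Upper bounds for the diameter and height of graphs of convex polyhedra. \emph{Discrete Comput. Geom.}, 1992.

\bibitem{KD} S. S. Keerthi, D. DeCoste. A modified finite Newton method for fast solution of large scale linear SVMs. \emph{J. Mach. Learn. Res.}, 2005.

\bibitem{KM} V. Klee, G. J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}, 1972.

\bibitem{MC} J. Ma, Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

\bibitem{MY} J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. \emph{ICML}, 2012.

\bibitem{Man02} O. L. Mangasarian. A finite Newton method for classification. \emph{Optim. Methods Softw.}, 2002.

\bibitem{Man04} O. L. Mangasarian. A Newton method for linear programming. \emph{J. Optim. Theory Appl.}, 2004.

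\bibitem{Mas} W. F. Mascarenhas. On the divergence of line search methods. \emph{Comput. Appl. Math.}, 2007.

\bibitem{NN} Yu. Nesterov, A. Nemirovski. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{SS} B. Shea, M. Schmidt. Greedy Newton: Newton's method with exact line search. arXiv:2401.06809, 2024.

\bibitem{Tel} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{le:avg}}

Part (a) holds because $r$ is affine and $\theta_r^k\,r(P(\theta^k))-Y_r(\theta^k)=0$.

We have $t_+\ge\theta t$ for all real $t$ and $\theta\in[0,1]$, so $\kappa_r^0\ge0$. The conditions on $\theta^k$ give $\theta_r^k\,r(x^k)\ge r(x^k)_+-\zeta$. By (a),
\[
\kappa_r^{k+1}-(k+1)\zeta\ge\theta_r^k\,r(x^{k+1})-y_r^{k+1}\ge\beta_k\bigl(\kappa_r^k-(k+1)\zeta\bigr).
\]
Since $0\le\beta_k\le1$, this proves (b) by induction.

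In (c) we have $\theta_r^k=1$. By (a) and (b),
\[
r(x^{k+1})=y_r^{k+1}+\beta_k(\kappa_r^k-k\zeta)\ge y_r^{k+1}-k\zeta\ge-\kappa_r^{k+1}.
\]
The last step is the definition of $\kappa_r^{k+1}$. \qed

\subsection{Proof of Lemma \ref{le:est}}

Each claim bounds the absolute value of an affine function of $(x,y)$. It therefore suffices to treat an admissible Newton pair. Such a pair satisfies
\begin{equation}\label{eq:stat}
\nabla Q(x)+\sum_rw_ry_r\nabla r=0 .
\end{equation}

\paragraph{Crude bounds.}
At the origin the walls vanish, a guard of latch $i$ has $w_rr^2=\delta_i^{22}$, and
\begin{equation}\label{eq:Q0}
Q(0)\le\tfrac12+\tfrac12nE_1A^2\le0.51 .
\end{equation}
Hence $q_\theta(x)\le q_\theta(0)\le1$. Each term of $q_\theta(x)$ is then at most $1$, which gives
\[
u_i-\ell_i=\OL(1),\qquad z_{ij},z'_{ij}=\OL(\eps_j^{-3}),\qquad w_ry_r^2\le w_r\theta_rr^2\le2 .
\]
The last inequality gives the multiplier bounds in (a). The first gives $u_i=\OL(1)$, since the targets are triangular and $A^n\le\Lambda$. The second shows that the terms $\eps_j^6z_{ij}$ and $\eps_j^6z'_{ij}$ are $\OL(\eps_j^3)$, and that the readings of tier $j$ are $\OL(\eps_j^{-3})$.

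Thus every row of the master equals $-u_0+\OL(\eps_{L+1}^{16})$. One of these rows has $\theta_r=1$, and so equals its multiplier. Therefore $u_0=\OL(\eps_{L+1}^{10})$. Now \eqref{eq:wall} gives $r_i=-u_i+\OL(\delta_i^{22})$. This completes (a) and shows that all signals are $\OL(1)$.

\paragraph{Sensors.}
Through its reading, a guard of tier $j$ contributes at most
\begin{equation}\label{eq:load}
\eps_j^{-20}\cdot\OL(\eps_j^{10})\cdot\eps_j^{19}=\OL(\eps_j^9)
\end{equation}
to each coordinate of \eqref{eq:stat}. The sensors $z_{ij}$ and $z'_{ij}$ occur in no reading of a tier below $j$. Their coordinates in \eqref{eq:stat} therefore give
\[
\eps_j^6\delta_i^{-44}(z_{ij}-y_i)=\OL(\eps_j^9),\qquad
\eps_j^6\delta_i^{-20}\Bigl(z'_{ij}-\sum_sy_{i,s}\Bigr)=\OL(\eps_j^9).
\]
Moreover,
\[
\hat v^{\,j}_{i,2}=r_i-z_{ij}+\sum_{j'\ge j}\eps_{j'}^6z_{ij'}+Mu_0=r_i-z_{ij}+\OL(\eps_j^3).
\]
It follows that $\hat v^{\,j}_s=v_s+\OL(\eps_j^3)$ for all $s\in\Sigma_j$. Subtracting \eqref{eq:wall} from \eqref{eq:guard} proves (b).

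\paragraph{Latches.}
Let $X_i=\max\{1,|u_1|,\dots,|u_i|\}$, with $X_0=1$. For $i\ge1$ put $e_i=F_i/E_i-(u_i-\ell_i)$. By \eqref{eq:stat} and \eqref{eq:load},
\[
E_ie_i=-\sum_{i'>i}E_{i'}(u_{i'}-\ell_{i'})\frac{\partial\ell_{i'}}{\partial u_i}+\OL(\eps_1^9).
\]
Since $n\le A$ and $|u_{i'}-\ell_{i'}|\le2AX_n$, we obtain
\[
|e_i|\le e:=2A^{-2n-7}X_n+A^{-7}.
\]
By (a) and (b), every row of latch $i$ has the value $p_r-u_i$ with $|p_r|\le1$. The definition of $e_i$ becomes
\[
E_i(u_i-\ell_i+e_i)=\sum_rw_r\theta_r(p_r-u_i),
\]
where the sum runs over the rows of latch $i$. So $u_i$ is a convex combination of $\ell_i-e_i$ and the numbers $p_r$. Consequently $X_i\le AX_{i-1}+e$, and hence $X_n+e\le A^n(1+e)$. Substituting the value of $e$ gives $X_n\le2A^n$ and then $e\le A^{-6}$.

In particular $F_i=\OL(1)$ for $i\ge1$. The coordinate $u_0$ of \eqref{eq:stat} gives $F_0=u_0-1-M\sum_{i\ge1}F_i=\OL(1)$. \qed

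\subsection{Proof of Lemma \ref{le:contract}}

(a) Write $\delta=\delta_i$. By Lemma~\ref{le:est}(a), $r_i=v_{i,2}+\OL(\delta^{22})$. By Lemma~\ref{le:est}(b),
\[
v_{i,2}+\delta^{19}v_s\ge\delta^{21}-\OL(\delta^{22}).
\]
Both indices belong to $\Sigma_j$, so $V_j\ge\delta^{21}/2$.

(b) Suppose first that $v_{i,3}$ attains $V_j(k)$. By Lemma~\ref{le:est}(a), $V_j(k)=\OL(\delta_i^{22})<\delta_i^{21}/2$. By (a), every guard of latch $i$ has $r_{i,s}(x^k)<-\zeta$, and so has $\theta^k_r=0$. The multipliers of these guards are multiplied by $\beta_k$. Hence $v_{i,3}(k+1)=\beta_kV_j(k)$.

Otherwise some $v_{i,1}$ or $v_{i,2}$ attains $V_j(k)$. Let $\theta$ be the entry of $\theta^k$ for the wall $r_i$. Since
\[
(1-\theta)v_{i,1}+\theta v_{i,2}=\theta r_i-y_i,
\]
Lemma~\ref{le:avg}(a) shows that this combination is at most $\beta_kV_j(k)$ at time $k+1$. So one of the signals that has a positive coefficient in it satisfies the same bound.

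It remains to check that such a signal was within $\zeta$ of $V_j(k)$ at time $k$. We have $v_{i,2}-v_{i,1}=r_i$. If $\theta>0$, then $r_i(x^k)\ge-\zeta$. If $\theta<1$, then $r_i(x^k)\le\zeta$. This gives the claim. \qed

\subsection{Proof of Lemma \ref{le:settled}}

Let $k$ be the time in question and $\delta=\delta_i\ge\eps_{j-1}$. Then $V_j\le\delta^{45}$. By Lemma~\ref{le:contract}(a), all guards of latch $i$ are negative. Their defects are nonnegative, so $y_{i,s}\le k\zeta$. The bound on $v_{i,3}$ gives $\sum_sy_{i,s}\ge-\delta^{33}$. For the wall,
\[
-k\zeta\le(r_i)_+-y_i=\max\{v_{i,1},v_{i,2}\}\le\delta^{45}.
\]
Hence $F_i=\delta^{-44}(r_i)_++\OL(\delta)$, and Lemma~\ref{le:est}(c) gives
\begin{equation}\label{eq:kkt}
\bigl|u_i-\ell_i-\delta^{-44}(r_i)_+/E_i\bigr|\le2A^{-6}.
\end{equation}

If $r_i\le0$, then $u_i\ge-A^{-6}$ and $|u_i-\ell_i|\le2A^{-6}$. This gives the first claim, and it shows that $\ell_i>-1/2$.

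If $r_i>0$, then $r_i=y_i+v_{i,2}\le\OL(\delta^{22})$. Hence $u_i=\OL(\delta^{22})$ and the latch is down. By \eqref{eq:kkt}, $\ell_i\le u_i+2A^{-6}$, which again gives the first claim. \qed

\subsection{Proof of Lemma \ref{le:release}}

Write $\delta=\delta_i$. In this proof, sums run over the rows of latch $i$. Define
\begin{equation}\label{eq:G}
G(t)=\sum_rw_r\kappa_r^t=\sum_rw_r\,r(x^t)_+-F_i(t)+\OL(\delta).
\end{equation}
By Lemma~\ref{le:avg}(b), $G(t)\ge0$ and $G(t+1)\ge\beta_tG(t)$. By Lemma~\ref{le:est}, every row of the latch equals $-u_i+\OL(\delta^{19})$ at every admissible pair.

(a) If $u_i\ge1/2$, all these rows are negative, so the latch is not held. If the latch is not held at time $t$, then
\begin{equation}\label{eq:free}
\sum_rw_r\,r(x^t)_+\le\delta^{-44}\zeta+3n\,\delta^{-20}\delta^{21}=\OL(\delta).
\end{equation}
Since $G(t)\ge0$, we get $F_i\le\OL(\delta)$. For $i\ge1$, Lemma~\ref{le:est}(c) then gives $u_i\le\ell_i+2A^{-6}$. The bound $u_i\ge-A^{-6}$ follows from $r_i\le\zeta$.

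(b) For each $t\in[k_1,k)$, some row of the latch has $\theta_r^t=1$. At $P(\theta^t)$ that row equals its multiplier, so $u_i=\OL(\delta^{10})$ there. The value $u_i(k)$ is a convex combination of these values and $u_i(k_1)$. Thus $|u_i(k)|\le A^{-6}$.

We now compare $V_j$ with $G$. By \eqref{eq:G} and $F_i=\OL(1)$, every guard of the latch satisfies
\begin{equation}\label{eq:upper}
r_{i,s}(x^t)\le\delta^{20}\bigl(G(t)+\OL(1)\bigr).
\end{equation}
At time $k_1$ we have $r_i\ge-2\delta^{21}$. So Lemma~\ref{le:est}(b) and \eqref{eq:upper} give
\[
V_j(k_1)\le\delta G(k_1)+\OL(\delta).
\]
Let $t\in[k_1,k)$. The latch is held at time $t$ in one of two ways.

\emph{Case 1: $r_i(x^t)>\zeta$.} By Lemma~\ref{le:avg}(c), $r_i(x^{t+1})\ge-\delta^{44}G(t+1)$. Lemma~\ref{le:est}(b) and \eqref{eq:upper} give
\[
V_j(t+1)\le2\delta G(t+1)+\OL(\delta).
\]

\emph{Case 2: some guard exceeds $\delta^{21}$.} Take $s$ from Lemma~\ref{le:contract}(b). Since $v_s(t)\ge V_j(t)-\zeta$, Lemma~\ref{le:est}(b) gives
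\[
r_{i,s}(x^t)\ge\delta^{21}-\OL(\delta^{22})>\zeta .
\]
By Lemma~\ref{le:avg}(c), $r_{i,s}(x^{t+1})\ge-\delta^{20}G(t+1)$. Subtract this from \eqref{eq:upper} for the guard whose signal is largest at time $t+1$, and apply Lemma~\ref{le:est}(b) to both guards. We obtain
\[
V_j(t+1)\le v_s(t+1)+2\delta G(t+1)+\OL(\delta)\le\beta_tV_j(t)+2\delta G(t+1)+\OL(\delta).
\]

Let $\Phi\delta$, with $0\le\Phi=\OL(1)$, be a common bound on the error terms in the initial estimate and in the two cases. Since $\beta_tG(t)\le G(t+1)$ and $0\le\beta_t\le1$, induction gives
\[
V_j(t)\le(t-k_1+1)\,\delta\,\bigl(2G(t)+\Phi\bigr),\qquad k_1\le t\le k .
\]
If the latch is not held at time $k$, then $G(k)=\OL(1)$ by \eqref{eq:G} and \eqref{eq:free}. As $k\le N$ and $\delta=\eps_{j-1}^{50}$, we conclude that $V_j(k)\le\OL(\eps_{j-1}^{50})\le\eps_{j-1}^{45}$. \qed

\subsection{Proof of Lemma \ref{le:count}}

Write $g_t=g_{j,t}$ and $h_t=h_{j,t}$. Let $T_t$ be the first time in $[k_1,T]$ at which $g_t$ is not held. By Lemma~\ref{le:release}(b), $|g_t|\le A^{-6}$ on $[k_1,T_t]$. Together with Lemma~\ref{le:release}(a), this gives
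\begin{equation}\label{eq:before}
\text{if } g_t\ge\tfrac12\text{ at a time }k\in[k_1,T],\text{ then $T_t$ exists and }T_t<k .
\end{equation}
In particular $T_{2B}<k_2$.

Suppose that $T_{t+1}$ exists and $t\ge1$. The target of $g_{t+1}$ is $g_t-1$, so Lemma~\ref{le:release}(a) gives $g_t\ge1-3A^{-6}$ at time $T_{t+1}$. By \eqref{eq:before},
\[
k_1\le T_1<T_2<\dots<T_{2B}<k_2 .
\]
This proves the lemma for $j=1$.

Let $j\ge2$, and consider time $T_{t+1}$, where $0\le t<2B$. Repeated use of Lemma~\ref{le:release}(a) gives $g_p\ge1-3A^{-6}$ for $1\le p\le t$. For $p>t$ we have $T_p\ge T_{t+1}$, so $|g_p|\le A^{-6}$. By Lemma~\ref{le:release}(b), Lemma~\ref{le:settled} applies to all tiers below $j$. These contain the helpers of level $j$ and the gates of level $j-1$.

For the helpers, it follows that $g_p-h_p$ is within $6A^{-6}$ of $1$ if $p\le t$, and within $6A^{-6}$ of $0$ if $p>t$. By \eqref{eq:input}, $g_{j-1,0}$ is within $3A^{-5}$ of $0$ for even $t$, and within $3A^{-5}$ of $H$ for odd $t$. For the gates of level $j-1$, it follows that
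\[
\bigl|g_{j-1,p}-(g_{j-1,0}-p)_+\bigr|\le3pA^{-6}\le3A^{-5},\qquad1\le p\le2B .
\]
If $t$ is even, all their targets are at most $-1/2$, so they are all down. If $t$ is odd, then $g_{j-1,2B}\ge H-2B-6A^{-5}\ge1$.

The induction hypothesis therefore applies to each of the $B$ disjoint intervals
\[
[T_1,T_2],\ [T_3,T_4],\ \dots,\ [T_{2B-1},T_{2B}].
\]
Each has length at least $B^{j-1}$, so $k_2-k_1\ge B^j$. \qed

\subsection{Proof of Proposition \ref{pr:master}}

At time $0$ every wall equals its multiplier. By Lemma~\ref{le:est}(a), every latch is down.

Suppose that $T<N$. The master is held on $[0,T)$ and is not held at time $T$. By Lemmas~\ref{le:release}(b) and~\ref{le:settled}, every latch $i\ge1$ is within $3A^{-6}$ of $(\ell_i)_+$ at time $T$. Since $g_{L,0}=H$, this gives $g_{L,2B}\ge1$. Lemma~\ref{le:count} now yields $T\ge B^L=N$, a contradiction.

So $T=N$, and Lemma~\ref{le:release}(b) gives the bound on $u_0$. \qed

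\subsection{Proof of Theorem \ref{th:main}}

(a) There are at most $n+1+2n(L+1)$ variables and at most $(n+1)(3n+1)$ rows. All weights, including those in \eqref{eq:Q}, are squares of rationals. The matrix $\mathbf C$ is triangular with nonzero diagonal. Every coefficient has $\cO(50^Ln^2\log A)$ bits. The point $x^0$ solves a nonsingular linear system with these data, so its encoding length is polynomial in theirs.

(b) The only zero of $Q$ has all sensors equal to $0$ and $u_i=\ell_i$ for all $i$. At this point $u_0=1$, and all other latches and all readings are at most $A^n$ in absolute value. Since $M=2A^n$, the rows of the latches $i\ge1$ are negative. The rows of the master are at most $\eps_{L+1}^{19}A^n-1<0$. So this point is the unique solution. The inequality $f(x^0)>0$ follows from the lower bound in (c).

(c) Let $\theta^k$ define the Hessian in \eqref{eq:newton}. Then $q_{\theta^k}$ has that Hessian, and $\nabla q_{\theta^k}(x^k)=\nabla f(x^k)$. So the full Newton step leads to $P(\theta^k)$, and the iterates form a run with tolerance $\zeta$. By Proposition~\ref{pr:master},
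\[
f(x^k)\ge\tfrac12(1-A^{-6})^2\ge0.49\qquad\text{for }k\le N .
\]
The point $x^0$ minimizes $Q+\frac12\sum_i\delta_i^{-44}r_i^2$. By \eqref{eq:Q0}, $Q$ and the walls contribute at most $0.51$ to $f(x^0)$. At $x^0$, Lemma~\ref{le:est} gives $r_{i,s}=\OL(\delta_i^{19})$, so each guard contributes $\OL(\delta_i^{18})$. Hence $f(x^0)\le0.52$, and (c) follows. \qed

\subsection{Proof of Corollary \ref{co:smooth}}

We have $\varphi_\rho''\in[0,1]$, with $\varphi_\rho''(t)=1$ for $t>\rho$ and $\varphi_\rho''(t)=0$ for $t<-\rho$. Also
\[
|\varphi_\rho'(t)-t\varphi_\rho''(t)|\le\rho,\qquad0\le\varphi_\rho(t)-\tfrac12t_+^2\le\tfrac12\rho^2 .
\]
Put $\theta_r^k=\varphi_\rho''(r(x^k))$. The full Newton step for $f_\rho$ leads to the minimizer of $q_{\theta^k}(x)+\sum_rw_re_r\,r(x)$, for some numbers $|e_r|\le\rho$. Since $\nabla^2q_{\theta^k}\succeq\nabla^2Q\succ0$, this minimizer is within $\Gamma\rho$ of $P(\theta^k)$, where $\Gamma$ depends only on the system.

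Define $\tilde x^0=x^0$ and $\tilde x^{k+1}=\beta_k\tilde x^k+\alpha_kP(\theta^k)$. Then $\|\tilde x^k-x^k\|\le k\Gamma\rho$. If
\[
\rho+N\Gamma\rho\max_r\|\nabla r\|\le\zeta,
\]
then the first $N$ steps of $\tilde x^k$, with the same $\theta^k$, form a run with tolerance $\zeta$. By Proposition~\ref{pr:master}, for all sufficiently small $\rho$ we have $f_\rho(x^k)\ge0.49$ for $k\le N$. For such $\rho$ we may also assume $f_\rho(x^0)\le0.53$ and $0\le\min f_\rho\le0.01$. The claim follows because $0.48/0.53>0.9$. \qed

\subsection{Proof of Corollary \ref{co:lcp}}

Multiply each row and its multiplier by $\sqrt{w_r}$, and write the scaled rows as $\mathbf Ax-\mathbf b$. Equation \eqref{eq:stat} then says that
\[
x=x(y):=\mathbf C^{-1}\mathbf c-(\mathbf C^\top\mathbf C)^{-1}\mathbf A^\top y .
\]
Define $\mathbf M=\mathbf I+\mathbf A(\mathbf C^\top\mathbf C)^{-1}\mathbf A^\top$ and $\mathbf q=\mathbf b-\mathbf A\mathbf C^{-1}\mathbf c$. The matrix $\mathbf M$ is symmetric positive definite, and
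\[
y-(\mathbf My+\mathbf q)=\mathbf Ax(y)-\mathbf b .
\]
The Newton-min point therefore satisfies $y_r^+=\theta_r\,r(x(y^+))$, where $\theta_r=1$ if $r(x(y))>0$, $\theta_r=0$ if $r(x(y))<0$, and $\theta_r\in\{0,1\}$ at a tie. Hence $x(y^+)=P(\theta)$.

Start the method at the scaled multipliers $y^0$. Since $x(y)$ is affine in $y$, the points $x(y^k)$ form a run from $x^0$. The unique solution of the complementarity problem satisfies $y=(\mathbf Ax(y)-\mathbf b)_+$. So it corresponds to the minimizer of $f$, where $u_0=1$. By Proposition~\ref{pr:master}, it is not reached within $N$ iterations. \qed

\end{document}
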